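# A Short Proof of a Corrected Error Bound for Primary and Guardrail Criteria

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An organization with many candidate treatments and limited traffic often uses an adaptive algorithm to pick one candidate, and then validates that choice in an A/B test. When a launch depends on several correlated metrics, the algorithm has to account for all of them. Mason and McQueen [4] propose sequential halving with a G-optimal design in every round, following [3, 5]. Their main result, Theorem 3.1 of [4], is an exponential bound on the probability of selecting the wrong treatment. It is stated without proof, and we know of no proof elsewhere.

**That theorem is false as printed, so we cannot prove its literal statement.** We instead give a short proof of a corrected bound, and show that the corrected exponent is the best possible up to the rounding tolerance. The algorithm, the sub-Gaussian model with arbitrary covariances, the prefactor $3M\log_2(K)$ and the design value in the denominator are unchanged. The exponent needs three corrections, each forced by an example in Section 4.

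1. The gap must compare the worst metric of the best treatment with the worst metric of its rival. With the printed gap, no algorithm satisfies the bound.
2. The total budget must be replaced by the budget of one round.
3. The constant 4 must become 8 in general. It remains 4 under a sign condition that covers diagonal covariances and equal covariances.

The closest result is that of Zhang, Fiez, Liu and Liu [6], who introduced the model. They analyze sequential halving for independent Gaussian metrics in terms of a different complexity measure, and we do not reprove their bound. Counting the rivals that overtake the best treatment is due to Karnin, Koren and Somekh [3]. Azizi, Kveton and Ghavamzadeh [1] use this count with the minimum gap and G-optimal designs for a single metric. Reducing a comparison of two minima to comparisons of coordinates is also standard. Our contribution is the correct statement, its sharpness, and a proof consisting of one variance calculation and one counting inequality. The proof uses no ordering of the rivals by gap, no formula for the optimal design, no convexity and no equivalence theorem.

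### 1.1 Problem Setting

There are $K\ge2$ treatments $1,\dots,K$, a control $0$, and $M$ metrics. All observations are independent. An observation $\mathbf x_a\in\mathbb R^M$ of $a$ has unknown mean $\boldsymbol\mu_a$ and known covariance proxy $\boldsymbol\Sigma_a\succ0$, meaning that
$$\mathbb E\exp\big(\mathbf w^\top(\mathbf x_a-\boldsymbol\mu_a)\big)\le\exp\big(\mathbf w^\top\boldsymbol\Sigma_a\mathbf w/2\big)\qquad\text{for all }\mathbf w\in\mathbb R^M.$$
The budget is $N$ for exploration and $N_V$ for validation, where metric $m$ undergoes a one-sided z-test at level $\alpha_m$. With $\Phi$ the standard normal CDF, define
$$\mathbf W_a=(\boldsymbol\Sigma_a+\boldsymbol\Sigma_0)^{-1/2},\qquad \mathbf z_a=\mathbf W_a(\boldsymbol\mu_a-\boldsymbol\mu_0)+\boldsymbol\xi_a,\qquad \xi_{a,m}=\Phi^{-1}(\alpha_m)\sqrt{2/N_V}.$$
As in Proposition 2.1 of [4], the target is
$$a^*=\arg\max_{1\le a\le K}\min_m z_{a,m},$$
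which we assume is unique. The gap of a rival $a\notin\{0,a^*\}$ is
$$\Delta_a=\min_m\max_{m'}\,(z_{a^*,m}-z_{a,m'})=\min_m z_{a^*,m}-\min_m z_{a,m},$$
and $\Delta>0$ denotes the smallest of these gaps.

In [4], $a^*$ is first introduced as the treatment most likely to pass all $M$ tests at once. These two objectives differ, as [6] observes. For instance, take Gaussian observations with $\boldsymbol\Sigma_a=\mathbf I/2$, $\alpha_m=1/2$, $N_V=2$, $\boldsymbol\mu_0=\mathbf 0$, $\boldsymbol\mu_1=(0.1,0.1)$ and $\boldsymbol\mu_2=(0,3)$. Treatment 1 solves the max-min problem, although its passing probability $\Phi(0.1)^2$ is below the probability $\Phi(3)/2$ of treatment 2. By Theorem 3.1 below, the algorithm returns treatment 1 with probability tending to one. A decaying error bound therefore requires the max-min definition. In all examples of Section 4, the two definitions agree.

## 2 Optimal Experimental Design and Rounding

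For positive weights $\lambda$, let
$$f(\lambda,a,m)=\mathbf e_m^\top\mathbf W_a\Big(\frac{\boldsymbol\Sigma_a}{\lambda_a}+\frac{\boldsymbol\Sigma_0}{\lambda_0}\Big)\mathbf W_a\mathbf e_m .$$
A G-optimal design for a set $\mathcal S$ of treatments minimizes $\max_{a\in\mathcal S,\,m}f(\lambda,a,m)$ over probability vectors $\lambda$ on $\mathcal S\cup\{0\}$. Write $\rho(\mathcal S)$ for the minimum and $\rho=\rho(\{1,\dots,K\})$.[^1]

Rounding this design with budget $n$ and tolerance $\epsilon\in(0,1)$ has its usual meaning (cf. Appendix B of [2]). It produces positive integers $\mathbf n=(n_a)_{a\in\mathcal S\cup\{0\}}$ with sum at most $n$ such that
$$\max_{a\in\mathcal S,\,m}f(\mathbf n,a,m)\le(1+\epsilon)\rho(\mathcal S)/n.$$
This is all we assume of the rounding method. For example, if $n\ge(1+1/\epsilon)(K+1)$, then $n_a=\lceil(n-K-1)\lambda_a\rceil$ works, because $n_a\ge n\lambda_a/(1+\epsilon)$.

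**Proposition 2.1.** *For every $\mathcal S$, the rounded design satisfies $f(\mathbf n,a,m)\le(1+\epsilon)\rho/n$ for all $a\in\mathcal S$ and all $m$.*

*Proof.* Restrict an optimal design for $\{1,\dots,K\}$ to $\mathcal S\cup\{0\}$ and renormalize. No remaining weight decreases, so $\rho(\mathcal S)\le\rho$. □

[^1]: The notation of [4] may also allow $a=0$ in the maximum defining $\rho$, which adds the term $f(\lambda,0,m)=1/\lambda_0$. This can only increase $\rho$, and the explicit upper bounds on $\rho$ in Section 4 remain valid. All our results hold under either reading.

## 3 An Error Bound for Sequential Halving

Let $R=\lceil\log_2K\rceil$ and $n=\lfloor N/R\rfloor$. We recall the algorithm of [4].

> **Algorithm 1.** Set $\mathcal A_0=\{1,\dots,K\}$. For $r=0,\dots,R-1$:
>
> 1. Compute a G-optimal design for $\mathcal A_r$ and round it to counts $\mathbf n$ with budget $n$.
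> 2. For each $a\in\mathcal A_r\cup\{0\}$, let $\widehat{\boldsymbol\mu}_a$ be the average of $n_a$ fresh observations.
> 3. For each $a\in\mathcal A_r$, set $\widehat{\mathbf z}_a=\mathbf W_a(\widehat{\boldsymbol\mu}_a-\widehat{\boldsymbol\mu}_0)+\boldsymbol\xi_a$.
> 4. Let $\mathcal A_{r+1}$ consist of the $\lceil|\mathcal A_r|/2\rceil$ treatments with largest $\min_m\widehat z_{a,m}$, breaking ties arbitrarily.
>
> Return the only element $\widehat a$ of $\mathcal A_R$.

**Theorem 3.1.** *With $C=8$, Algorithm 1 satisfies*
$$\mathbb P(\widehat a\ne a^*)\le 3M\log_2(K)\max_{a\notin\{0,a^*\}}\exp\Big(\frac{-n}{C(1+\epsilon)}\cdot\frac{\Delta_a^2}{\rho}\Big).\tag{1}$$
*If $\mathbf W_a\boldsymbol\Sigma_0\mathbf W_{a^*}$ has nonnegative entries for every rival $a$, then (1) holds with $C=4$.*

*Proof.* Put $v=(1+\epsilon)\rho/n$ and $p=\exp(-\Delta^2/(Cv))$, so that $p$ is the maximum in (1). Fix a round $r$ and condition on a history of the earlier rounds with $a^*\in\mathcal A_r$. For each rival $a\in\mathcal A_r$, fix a metric $m_a$ minimizing the true value $z_{a,m}$, and set
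$$D_{a,m}=\widehat z_{a,m_a}-\widehat z_{a^*,m},\qquad m=1,\dots,M.$$
Each $D_{a,m}$ has mean at most $-\Delta$.

With $\mathbf w=\mathbf W_a\mathbf e_{m_a}$ and $\mathbf y=\mathbf W_{a^*}\mathbf e_m$, the variable $D_{a,m}$ is a constant plus $\mathbf w^\top\widehat{\boldsymbol\mu}_a-\mathbf y^\top\widehat{\boldsymbol\mu}_{a^*}-(\mathbf w-\mathbf y)^\top\widehat{\boldsymbol\mu}_0$. The three averages are independent, so $D_{a,m}$ is sub-Gaussian with variance proxy
$$f(\mathbf n,a,m_a)+f(\mathbf n,a^*,m)-2\,\mathbf w^\top\boldsymbol\Sigma_0\mathbf y/n_0\ \le\ Cv/2 .$$
Indeed, each of the first two terms is at most $v$ by Proposition 2.1. They dominate $\mathbf w^\top\boldsymbol\Sigma_0\mathbf w/n_0$ and $\mathbf y^\top\boldsymbol\Sigma_0\mathbf y/n_0$ respectively, so the cross term contributes at most $2v$ by Cauchy–Schwarz. Under the sign condition it contributes at most $0$. The Chernoff bound now gives $\mathbb P(D_{a,m}\ge0)\le p$.

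If $a^*$ is eliminated, every survivor $a$ has $\widehat z_{a,m_a}\ge\min_m\widehat z_{a,m}\ge\min_m\widehat z_{a^*,m}$, and hence $D_{a,m}\ge0$ for some $m$. There are at least $|\mathcal A_r|/2$ survivors, so
$$\mathbf 1\{a^*\notin\mathcal A_{r+1}\}\le\frac{2}{|\mathcal A_r|}\sum_{a\in\mathcal A_r\setminus\{a^*\}}\ \sum_{m=1}^M\mathbf 1\{D_{a,m}\ge0\}.$$
The right side has expectation at most $2Mp$. Summing over rounds gives $\mathbb P(\widehat a\ne a^*)\le2RMp$. Finally, $2R\le3\log_2K$ holds by inspection for $K=2,3$, and follows from $R\le\log_2K+1$ for $K\ge4$. □

The sign condition holds when all covariance proxies are diagonal, in particular when $M=1$. It also holds when they are all multiples of one matrix. The proof never uses the values of $\boldsymbol\xi_a$, so it applies equally to the Bayesian validation constants of [6].

## 4 Necessity of the Corrections

In our notation, Theorem 3.1 of [4] asserts that
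$$\mathbb P(\widehat a\ne a^*)\le3M\log_2(K)\max_a\exp\Big(\frac{-N}{4(1+\epsilon)}\cdot\frac{\Gamma_a}{\rho}\Big),\qquad \Gamma_a=\min_m\max_{m'}(z_{a,m}-z_{a^*,m'})^2.\tag{2}$$
This section refutes (2), whether or not its maximum includes $a^*$ or the control. None of it is needed for the proof above. Throughout, observations are Gaussian with covariance $\boldsymbol\Sigma_a$, and we take $M=2$, $\boldsymbol\mu_0=\mathbf 0$, $N_V=2$ and $\alpha_m=1/2$, so that $\boldsymbol\xi_a=\mathbf 0$.

The first problem is that $\Gamma_a$ can stay large when two treatments are almost identical.

**Proposition 4.1.** *Let $K=2$ and $N\ge400$. For any algorithm with budget $N$, there is an instance on which its error probability exceeds $0.4$ while the right side of (2) is below $0.1$.*

*Proof.* Take every $\boldsymbol\Sigma_a=\mathbf I/2$, so that $\mathbf z_a=\boldsymbol\mu_a$. The uniform design gives $\rho\le3$. When $\boldsymbol\mu_1=\boldsymbol\mu_2=(1,3)$, some treatment $b$ is returned with probability at most $1/2$. Change $\boldsymbol\mu_b$ to $(1+\delta,3)$ with $0<\delta\le1$. Then $a^*=b$ under both definitions.

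We may generate $N$ observations of each treatment and the control in advance. Their joint law converges in total variation to the original law as $\delta\to0$, so the error probability exceeds $0.4$ for small $\delta$. However, every real number is at distance at least $1/2$ from one of $1+\delta$ and $3$. Hence $\Gamma_a\ge1/4$ for every $a$, and the right side of (2) is at most $6e^{-N/96}<0.1$. □

Repairing the gap is not enough. On the next instances the printed and corrected gaps coincide, and the exponent of (1) is attained up to the factor $(1+\epsilon)^2$.

**Proposition 4.2.** *Fix $K\ge2$, $\epsilon\in(0,1)$ and $C\in\{4,8\}$. There is an instance with $\min_a\Gamma_a=\Delta^2=1$, having diagonal covariances if $C=4$, on which Algorithm 1 with any rounding method of tolerance $\epsilon$ satisfies*
$$\mathbb P(\widehat a\ne a^*)\ge\exp\Big(-\frac{(1+\epsilon)\,n}{C\rho}\Big)\qquad\text{for all sufficiently large }N.$$

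*Proof.* Let $u$ be large and $c=(1+u^{-2})^{-1/2}$. All $o(1)$ terms refer to $u\to\infty$ and are independent of $N$. For $C=4$, take $\mathbf S=\mathbf I$, $\mathbf T=\mathbf I/c$ and $\mathbf B=c\mathbf I$. For $C=8$, take
$$\mathbf S=\frac1{u+3}\begin{pmatrix}1&u\\u&u^2+2\end{pmatrix},\qquad \mathbf T=\begin{pmatrix}1&u\\u&u^2+1\end{pmatrix},\qquad \mathbf B=\frac1{u+3}\begin{pmatrix}1&-u\\0&2\end{pmatrix}.$$
In both cases $\mathbf S,\mathbf T\succ0$, $\mathbf S=\mathbf T\mathbf B$, and $\mathbf B$ has operator norm below $1$. The matrices
$$\boldsymbol\Sigma_0=\mathbf S^2,\qquad\boldsymbol\Sigma_1=\mathbf T^2-\mathbf S^2=\mathbf T(\mathbf I-\mathbf B\mathbf B^\top)\mathbf T,\qquad\boldsymbol\Sigma_a=\mathbf S^2/u^2\quad(a\ge2)$$
are therefore positive definite. We have $\mathbf W_1=\mathbf T^{-1}$ and $\mathbf W_a=c\mathbf S^{-1}$ for $a\ge2$. With $b_m=\|\mathbf B^\top\mathbf e_m\|^2$, it follows that
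$$f(\lambda,1,m)=\frac{1-b_m}{\lambda_1}+\frac{b_m}{\lambda_0},\qquad f(\lambda,a,m)=\frac{1-c^2}{\lambda_a}+\frac{c^2}{\lambda_0}\quad(a\ge2),\tag{3}$$
where $1-c^2\le u^{-2}$. Choose the means so that $\mathbf z_1=(1,2)$ and $\mathbf z_a=(1,0)$ for $a\ge2$. Then $a^*=1$, $\Delta=1$, $\Gamma_0=4$, and $\Gamma_a=1$ for all $a\ge1$.

Treatment 1 also has the largest probability of passing both tests. For $C=4$, this probability is $\Phi(z_{a,1})\Phi(z_{a,2})$. For $C=8$, the mean of the $m$th test statistic is the inner product of $\mathbf z_a$ with the normalized $m$th row of $\mathbf W_a^{-1}$. These normalized rows tend to $(0,1)$. So treatment 1 passes with probability at least $1-2\Phi(-2)-o(1)>0.9$, and each of the others with probability at most $1/2+o(1)$.

Now consider the first round, and let $\mathbf g=-\mathbf S^{-1}\widehat{\boldsymbol\mu}_0\sim\mathcal N(\mathbf 0,\mathbf I/n_0)$ and $\mathbf h_a=\mathbf W_a(\widehat{\boldsymbol\mu}_a-\boldsymbol\mu_a)$. Then
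$$\widehat{\mathbf z}_1=(1,2)+\mathbf B\mathbf g+\mathbf h_1,\qquad\widehat{\mathbf z}_a=(1,0)+c\,\mathbf g+\mathbf h_a\quad(a\ge2).$$
The vectors $\mathbf g,\mathbf h_1,\dots,\mathbf h_K$ are independent centered Gaussians, and $\mathbf h_a$ has independent coordinates for $a\ge2$. With probability $2^{1-2K}$, we have $h_{1,1}<0$ and $h_{a,m}>0$ for all $a\ge2$ and both $m$. If the event
$$\mathcal G=\{\,1+(\mathbf B\mathbf g)_1\le\min(1+cg_1,\ cg_2)\,\}$$
also occurs, treatment 1 ranks strictly last and is eliminated. Thus $\mathbb P(\widehat a\ne a^*)\ge2^{1-2K}\,\mathbb P(\mathcal G)$.

*Case $C=4$.* Here $\mathcal G=\{c(g_2-g_1)\ge1\}$. Since $n_0\le n$,
$$\mathbb P(\mathcal G)\ge\Phi\big(-\sqrt{n/(2c^2)}\big).$$
Taking $\lambda_a=1/u$ for $a\ge1$ and $\lambda_0=1-K/u$ in (3) gives $\rho\le1+o(1)$.

*Case $C=8$.* Let $t=1/2+3/u$. If $0\le g_1\le1$ and $g_2\ge t$, then
$$1+(\mathbf B\mathbf g)_1\le1+\frac{1-ut}{u+3}\le\frac12\le\min(1,ct),$$
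so $\mathcal G$ occurs. Since $\mathbb P(0\le g_1\le1)\ge\Phi(1)-1/2>1/3$,
$$\mathbb P(\mathcal G)\ge\tfrac13\Phi\big(-t\sqrt{n_0}\big).$$
Taking $\lambda_a=1/u$ for $a\ge2$ in (3), and splitting the remaining weight equally between $0$ and $1$, gives $\rho\le2+o(1)$. By (3) and Proposition 2.1, $(1-b_2)/n_1\le(1+\epsilon)\rho/n$, where $b_2=4/(u+3)^2$. As $n_0\le n-n_1$,
$$\frac{\rho\,n_0}{n}\le\rho-\frac{1-b_2}{1+\epsilon}\le2-\frac1{1+\epsilon}+o(1).$$
Note that $2-1/(1+\epsilon)<1+\epsilon$ and $t^2/2=1/8+o(1)$.

In either case, fixing $u$ large enough gives a positive constant $\kappa<(1+\epsilon)/(C\rho)$, independent of $N$, such that $\mathbb P(\mathcal G)\ge\frac13\Phi(-\sqrt{2\kappa n})$. The claim follows because $\log\Phi(-x)\sim-x^2/2$ as $x\to\infty$. □

On these instances, (2) fails for large $N$ whenever $CR>4(1+\epsilon)^2$. Taking $C=4$ and $K\ge9$ shows that $n$ cannot be replaced by $N$, even with diagonal covariances. Taking $C=8$ and $\epsilon<\sqrt2-1$ shows that the constant 4 fails for correlated metrics, even after the gap and the budget are repaired. The reason is that a single error in the control estimate can lower the score of $a^*$ while raising the scores of its rivals. Letting $\epsilon\to0$ shows that neither constant in Theorem 3.1 can be reduced.
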